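\documentclass[11pt, a4paper]{amsart}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Bobkov's inequality via polar coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Bobkov's inequality for $C^1$ functions from $\R^n$ to $[0,1]$. On the line it comes from one application of the Cauchy--Schwarz inequality to the velocity of a plane curve written in polar coordinates, and the usual induction gives all dimensions. The same argument identifies the $C^1$ optimizers with values in $(0,1)$.
\end{abstract}
\maketitle

\section{Bobkov's inequality}

Let $\gamma^n$ be the standard Gaussian measure on $\R^n$, and let $\varphi$ and $\Phi$ be the density and the distribution function of $\gamma=\gamma^1$. Put $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$.

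\begin{theorem}\label{main}
For every $n\ge1$ and every $C^1$ function $f:\R^n\to[0,1]$,
\begin{align}\label{bob}
\int_{\R^n}\sqrt{I^2(f)+|\nabla f|^2}\,d\gamma^n\ \ge\ I\left(\int_{\R^n}f\,d\gamma^n\right).
\end{align}
If $f$ takes its values in $(0,1)$, then equality holds if and only if $f(x)=\Phi(u\cdot x+v)$ for some $u\in\R^n$ and $v\in\R$.
\end{theorem}

Inequality \eqref{bob} is Bobkov's functional form \cite{Bob} of the Gaussian isoperimetric theorem \cite{Bor,ST}. He obtained it from an inequality on the discrete cube through the central limit theorem. Later proofs connect $f$ to its mean by the Ornstein--Uhlenbeck semigroup \cite{BL,Led} or by a Brownian martingale \cite{BM}. Carlen and Kerce \cite{CK} used the semigroup to determine the equality cases, in a larger class of functions than the one considered here. The closest predecessor of this note is the paper of Barthe and Ivanisvili \cite{BI}, who prove Theorem~\ref{main} by checking that an implicitly defined function of three variables solves a Hamilton--Jacobi--Bellman equation.

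The proof below needs no flow, limit theorem, partial differential equation or symmetrization. For $n=1$ the left side of \eqref{bob} is the Gaussian length of the graph of $\Phi^{-1}(f)$, an observation that goes back to Ehrhard \cite{E}. We split the motion along this graph into an angular and a radial part. The angular part controls the Gaussian measure of one side of the graph. The radial part has an explicit lower bound, because the graph comes from infinity and returns there. Together they give a tangent line of the concave function $I$. The passage to higher dimensions is not new: it is Bobkov's tensorization \cite{Bob,BM}, and we trace equality through it much as in \cite{BI}. The last section explains the origin of the planar estimate.

\section{The proof: Cauchy--Schwarz in polar coordinates}

Since $I'=-\Phi^{-1}$, the function $I$ is strictly concave. It satisfies $I(1-m)=I(m)\le\varphi(0)$. We first write its tangent lines in polar form.

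\begin{lemma}\label{tangent}
For $b>0$ let
\[
K(b):=\frac1\pi\int_b^\infty e^{-r^2/2}\sqrt{1-b^2/r^2}\,dr .
\]
Then $bm+K(b)\ge I(m)$ for all $m\in(0,1)$, with equality only for $m=\Phi(-b)$.
\end{lemma}

\begin{proof}
Compute the measure of the half-plane $\{x_1>b\}$ in polar coordinates (this is Craig's formula \cite{Cr}) and put $s=b\tan\theta$:
\[
\Phi(-b)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-b^2/(2\cos^2\theta)}\,d\theta
=\frac1{2\pi}\int_\R e^{-(b^2+s^2)/2}\,\frac{b\,ds}{b^2+s^2}.
\]
The substitution $r^2=b^2+s^2$ now gives
\[
K(b)=\frac1{2\pi}\int_\R e^{-(b^2+s^2)/2}\Big(1-\frac{b^2}{b^2+s^2}\Big)ds=\varphi(b)-b\,\Phi(-b).
\]
At the point $\Phi(-b)$ the function $I$ has value $\varphi(b)$ and slope $b$. So $m\mapsto bm+K(b)$ is its tangent line there, and strict concavity finishes the proof.
\end{proof}

Let $h:\R\to\R$ be locally absolutely continuous. Parametrize its graph by arc length, $c:\R\to\R^2$, so that $c(0)$ is a point of the graph nearest to the origin. Set
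\[
r(s):=|c(s)|,\qquad b:=r(0)=\min r,\qquad L:=\frac1{2\pi}\int_\R e^{-r(s)^2/2}\,ds .
\]
Thus $L$ is the Gaussian length of the graph, and $r(s)\to\infty$ as $s\to\pm\infty$.

\begin{lemma}\label{curve}
If $m$ is the $\gamma^2$-measure of either side of the graph, then $L\ge I(m)$.
\end{lemma}

\begin{proof}
If $b=0$, then $r(s)\le|s|$, and hence $L\ge\varphi(0)\ge I(m)$.

Let $b>0$. Write $c=r(\cos\theta,\sin\theta)$, where $r$ and $\theta$ are Lipschitz functions of $s$. For almost every $s$, both $(r|\theta'|,|r'|)$ and $(b/r,\sqrt{1-b^2/r^2})$ are unit vectors, so
\begin{align}\label{CS}
1\ \ge\ b\,|\theta'|+\sqrt{1-b^2/r^2}\;|r'| .
\end{align}
We integrate the two terms on the right against $\frac1{2\pi}e^{-r^2/2}\,ds$.

As $I(m)=I(1-m)$, we may take $m$ to be the measure of the side that does not contain the origin. The segment from the origin to any point of this side meets the graph. This side is therefore covered by the image of the map $(s,\lambda)\mapsto\lambda c(s)$, $s\in\R$, $\lambda\ge1$, whose Jacobian has absolute value $\lambda r^2|\theta'|$. Changing variables,\footnote{We use that $\int_{T(D)}w\le\int_D(w\circ T)\,|\det T'|$ for a locally Lipschitz map $T:\R^2\to\R^2$, a closed set $D$ and a continuous $w\ge0$. Injectivity is not needed, since the right side counts each point of $T(D)$ with its multiplicity; see \cite[Section 3.3]{EG}.} we get
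\begin{align}\label{angular}
m\ \le\ \frac1{2\pi}\int_\R\int_1^\infty e^{-\lambda^2r^2/2}\,\lambda r^2|\theta'|\,d\lambda\,ds=\frac1{2\pi}\int_\R e^{-r^2/2}\,|\theta'|\,ds .
\end{align}
Next, on each of the half-lines $s\ge0$ and $s\le0$ the radius travels between $b$ and $\infty$. Hence
\begin{align}\label{radial}
\frac1{2\pi}\int_\R e^{-r^2/2}\sqrt{1-b^2/r^2}\;|r'|\,ds\ \ge\ \frac2{2\pi}\int_b^\infty e^{-r^2/2}\sqrt{1-b^2/r^2}\,dr=K(b).
\end{align}
By \eqref{CS}, \eqref{angular}, \eqref{radial} and Lemma~\ref{tangent},
\begin{align}\label{chain}
L\ \ge\ bm+K(b)\ \ge\ I(m),
\end{align}
as claimed.
\end{proof}

\subsection{The proof of Bobkov's inequality}
We may assume that the left side of \eqref{bob} is finite, so that $|\nabla f|\in L^1(\gamma^n)$. We may also assume $0<f<1$. The general case then follows by dominated convergence, applied to $\varepsilon+(1-2\varepsilon)f$ as $\varepsilon\downarrow0$.

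Let $n=1$ and $h=\Phi^{-1}(f)$. The region below the graph of $h$ has measure $\int f\,d\gamma$, and
\[
\int_\R\sqrt{I^2(f)+(f')^2}\,d\gamma=\int_\R\varphi(t)\,\varphi(h(t))\sqrt{1+h'(t)^2}\,dt=L .
\]
So Lemma~\ref{curve} gives \eqref{bob} on the line, for every locally absolutely continuous $f:\R\to(0,1)$.

For $n\ge2$ we use induction. Write the variable as $(x,y)\in\R\times\R^{n-1}$ and put
\[
g(x):=\int f(x,y)\,d\gamma^{n-1}(y),\qquad S:=\sqrt{I^2(f)+|\nabla_yf|^2}.
\]
Since $f_x\in L^1(\gamma^n)$, Fubini's theorem shows that $g:\R\to(0,1)$ is locally absolutely continuous, with $g'=\int f_x\,d\gamma^{n-1}$ almost everywhere. We apply in turn the one-dimensional inequality to $g$, the induction hypothesis to $f(x,\cdot)$, and the triangle inequality to the integral in $y$ of the vector $(S,f_x)$:
\begin{align}
I\left(\int f\,d\gamma^n\right)
&\le\int\sqrt{I^2(g)+(g')^2}\,d\gamma(x)\label{t1}\\
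&\le\int\sqrt{\Big(\int S\,d\gamma^{n-1}\Big)^2+\Big(\int f_x\,d\gamma^{n-1}\Big)^2}\,d\gamma(x)\label{t2}\\
&\le\int\sqrt{S^2+f_x^2}\,d\gamma^n .\label{t3}
\end{align}
This is \eqref{bob}.

\subsection{Optimizers}
Let $u\in\R^n$, $v\in\R$ and $\sigma=\sqrt{1+|u|^2}$. If $(X,Z)$ has law $\gamma^n\otimes\gamma$, then $Z-u\cdot X$ is a centered Gaussian variable of variance $\sigma^2$. Therefore
\begin{align}\label{affine}
\int\Phi(u\cdot x+v)\,d\gamma^n(x)=\Phi(v/\sigma).
\end{align}
Differentiating in $v$ gives $\sigma\int\varphi(u\cdot x+v)\,d\gamma^n(x)=\varphi(v/\sigma)$. This says that $\Phi(u\cdot x+v)$ attains equality in \eqref{bob}.

Conversely, suppose that $f=\Phi(h)$ attains equality, where $h\in C^1(\R^n)$. We must show that $h$ is affine. First let $n=1$, so that $c$ is $C^1$ and $L=I(m)$.

If $b=0$, equality forces $r(s)=|s|$. Every arc issuing from $c(0)$ is then as long as its chord, so the graph consists of two rays. Being $C^1$, it is a line.

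If $b>0$, both inequalities in \eqref{chain} are equalities. The second gives $m=\Phi(-b)$, whence $L=\varphi(b)$. The first gives equality in \eqref{CS}, at every $s$ by continuity. Thus
\[
|\theta'|=b/r^2,\qquad |r'|=\sqrt{1-b^2/r^2}.
\]
The continuous function $\rho=\sqrt{r^2-b^2}$ vanishes at $0$ and satisfies $|\rho'|=1$ wherever it is positive. So $\rho(s)\le|s|$, that is, $r^2\le b^2+s^2$. On the other hand,
\[
\frac1{2\pi}\int_\R e^{-r^2/2}\,ds=L=\varphi(b)=\frac1{2\pi}\int_\R e^{-(b^2+s^2)/2}\,ds,
\]
and therefore $r^2=b^2+s^2$ for all $s$. Since $\theta'$ is continuous and never zero, it follows that $\theta(s)=\theta(0)\pm\arctan(s/b)$ with a fixed sign. The graph thus lies on the line $r\cos(\theta-\theta(0))=b$, and $h$ is affine.

Now let $n\ge2$. Then \eqref{t1}, \eqref{t2} and \eqref{t3} are equalities. By \eqref{t2} and induction, $h(x,\cdot)$ is affine for almost every $x$, and hence for every $x$ by continuity. So $h(x,y)=u(x)\cdot y+v(x)$, where $u$ and $v$ are $C^1$ because $h$ is. By \eqref{t3}, for almost every $x$ the direction of the vector
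\[
(S,f_x)=\varphi(h)\,\Big(\sqrt{1+|u(x)|^2},\ u'(x)\cdot y+v'(x)\Big)
\]
does not depend on $y$. This forces $u'=0$, so $u$ is constant. By \eqref{affine} we have $g(x)=\Phi\big(v(x)/\sqrt{1+|u|^2}\big)$, which is a $C^1$ function. Equality in \eqref{t1} and the case $n=1$ now show that $v$ is affine. This completes the proof of Theorem~\ref{main}.

\section{Concluding remarks}

The unit vector used in \eqref{CS} has a geometric meaning. Through a point at distance $r>b$ from the origin pass two tangents to the centered circle of radius $b$. Their directions have angular component $\pm b/r$ and radial component $\sqrt{1-b^2/r^2}$. So \eqref{CS} compares the graph with the lines that lie at the same distance from the origin as the graph does. For these lines \eqref{CS}, \eqref{angular} and \eqref{radial} are all equalities.

Testing a curve against a field of extremals in this way is the classical method of calibrations. The same use of Cauchy--Schwarz is familiar from Clairaut's relation on surfaces of revolution and from Schmidt's proof of the Euclidean isoperimetric inequality \cite{Sch}. See also \cite{H} for calibrations in isoperimetry, \cite{CMV} for calibrations in the presence of a density, and \cite{Yu} for a calibration argument for a Bobkov-type inequality on the unit interval.

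What makes the method work here is that $b$ is read off from the curve. For a fixed multiplier $b>0$, the line at distance $b$ does not minimize $L-bm$. By Lemma~\ref{tangent} it even maximizes this quantity among parallel lines. The first inequality in \eqref{chain} says that it does minimize $L-bm$ among graphs at distance exactly $b$ from the origin. The comparison line will usually cut off a different measure than the graph does. This is harmless, because every tangent of $I$ lies above $I$. In \cite{BI} the comparison half-line is adjusted at each point of the graph so as to match the measure accumulated so far, which leads to an implicit function, its partial derivatives and its limits at $\pm\infty$. Matching the distance instead of the measure removes all three.

The argument relies on the rotation invariance of $\gamma^2$ and on the product structure of $\gamma^n$. It is not meant to replace the semigroup method in the general setting of \cite{BL}.

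\end{document}
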